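# Overlapping Group k-Support and OWL Norms: Near-Optimal Formulations and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent $k$-group support norm LG($k$) and the latent group smooth OWL norm LGS-OWL promote sparsity over overlapping groups. For $m$ groups whose intersection graph has bounded treewidth, Lim and Wright gave extended formulations of size $O(mk^2)$ and $O(m^3)$ respectively, plus a term linear in the dimension. We reduce the size for LGS-OWL to $O(m\log^2 m)$, with no approximation and for arbitrary weights. For LG($k$) we reduce it to $O(mk)$ and prove a matching lower bound, which holds at treewidth $r$ when $m^{1/r}\le k\le m/2$, and for forests when $k=\lfloor m/2\rfloor$. The lower bound is unconditional and covers both linear and second-order cone formulations. Our upper bounds need only the incidence graph to have bounded treewidth.

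## 1 Introduction

Many estimation problems have solutions supported on a few groups of variables, taken from a known collection $\mathcal G$ of $m$ possibly overlapping subsets of $[n]$. For $S\subseteq\mathcal G$, let $U(S)$ be the union of the groups in $S$. Fix $p\in(1,\infty]$ and let $1/p+1/q=1$. The LG($k$) norm of Rao et al. [19], a group version of the $k$-support norm [2], has unit ball

$$\operatorname{conv}\{x:\ \|x\|_p\le 1,\ \operatorname{supp}(x)\subseteq U(S)\text{ for some }S\text{ with }|S|\le k\}.\tag{1}$$

When $k$ is unknown, one can choose weights $w_1\ge\dots\ge w_m\ge0$ with $w_1>0$, and put $h(j)=w_1+\dots+w_j$. The LGS-OWL norm of Lim and Wright [16] has unit ball

$$\operatorname{conv}\{x:\ \|x\|_p\le h(|S|)^{-1/q},\ \operatorname{supp}(x)\subseteq U(S)\text{ for some }S\ne\emptyset\}.\tag{2}$$

Both norms are NP-hard to compute. The main theorem of [16] (Theorem 4.1 there, with the LGS-OWL version that follows it) models them by convex programs of polynomial size when the group intersection graph has bounded treewidth.

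This paper asks how small these programs can be. The table gives the sizes at fixed treewidth, omitting constants and an additive $n$.

| Norm | [16] | [16], chain decompositions | This paper |
|---|---|---|---|
| LGS-OWL | $m^3$ | $m^2$ | $m\log^2m$ |
| LGS-OWL, $O(1)$ distinct weights | $m^3$ | $m^2$ | $m$ |
| LG($k$) | $mk^2$ | $mk$ | $mk$, with a matching lower bound |

Our first contribution is the near-linear formulation for LGS-OWL. The tables of the underlying dynamic program need not be concave, but we show that replacing each one by its concave envelope leaves the norm unchanged. Concave tables can be combined by merging their lists of slopes, and merging has a small linear formulation. For linear formulations with $p=\infty$, the resulting size is optimal up to one logarithmic factor.

Our second contribution shows that LG($k$) admits no such saving. At width $r$ it can require $\Omega_r(\min\{mk,k^{r+1}\})$ inequalities, even if each inequality is a second-order cone constraint of arbitrary dimension. The main step is a tight quadratic lower bound for the polytope that encodes the equation $a+b+c=N$. Thus LG($k$), which has the smaller formulation in [16], is the harder of the two norms to model exactly. For large $k$ it still has a linear-size approximation with vanishing error.

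**Related Work.** Baldassarre et al. [4] solve the discrete $k$-group projection problem for acyclic intersection graphs. Bah et al. [3] solve it in polynomial time at bounded incidence treewidth, the hypothesis we adopt. The states of our dynamic program follow Sæther et al. [20].

The passage from dynamic programs to formulations goes back to Martin et al. [17]; see also [7]. Our $O(mk)$ upper bound combines it with a standard count for knapsack recursions on trees, so the main new result for LG($k$) is the lower bound. Kolman et al. [15] give linear-size formulations for properties definable in monadic second-order logic at bounded treewidth. Our lower bound shows that one cardinality constraint can raise this size to quadratic. The linear relaxation of a comparator network is due to Goemans [12], who used it for the permutahedron. That construction handles disjoint groups, where a single sort suffices.

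The lower bound uses rectangle coverings [21, 10] and cone factorizations [14]. Zero patterns were used against second-order cone formulations by Fawzi and Parrilo [9] and Fawzi [8]. Our valid inequalities are built from fractional parts, as Gomory's cuts are [13]. Their analysis resembles the sunflower arguments of monotone circuit complexity [1].

**Notation and Preliminaries.** Groups are nonempty and cover $[n]$, and $1\le k\le m$. We write $\omega(A)=\sum_{i\in A}\omega_i$. The *intersection graph* joins overlapping groups, and $tw$ denotes its treewidth. The bipartite *incidence graph* joins each group to its indices, and $\tau\ge1$ denotes its treewidth. We have $\tau\le tw+1$: the groups containing $i$ form a clique, so they lie in one bag, to which we can attach a bag consisting of these groups and $i$. In contrast, $tw$ can be $m-1$ when $\tau=1$.

Call a closed, pointed, full-dimensional convex cone *strictly convex* if each of its proper nonzero faces is a ray. Examples are $\mathbb R_+$, the $\ell_p$ cones of any dimension with $1<p<\infty$, and the three-dimensional power cones. A *formulation* of a set expresses it as an affine image of the solutions of linear equations and *inequalities* $L_j(z)\in K_j$, with $L_j$ affine and $K_j$ strictly convex. It is *linear* if every $K_j$ is $\mathbb R_+$. Its *size* is the total number of variables, constraints and nonzero coefficients. Our lower bounds count only the inequalities.

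## 2 Overlapping Group Norms and Their Coverage Polytopes

Consider the polytopes

$$\begin{aligned}D_k&=\{\omega\in\mathbb R^n_+:\ \omega(U(S))\le1\text{ whenever }|S|\le k\},\\ D_h&=\{\omega\in\mathbb R^n_+:\ \omega(U(S))\le h(|S|)\text{ for all }S\}.\end{aligned}$$

Write $\gamma_D(\omega)=\inf\{t>0:\omega\in tD\}$. By Hölder's inequality, the support functions of (1) and (2) at $s$ are $\gamma_{D_k}(|s|^q)^{1/q}$ and $\gamma_{D_h}(|s|^q)^{1/q}$, where $|s|^q$ is taken entrywise. The next lemma, a version of the variational description of Obozinski and Bach [18], shows that it suffices to model these two polytopes.

**Lemma 2.1.** *Let $D\subseteq\mathbb R^n_+$ be a down-closed polytope that contains a positive vector and has a linear formulation of size $\Lambda$. The convex body with support function $\gamma_D(|s|^q)^{1/q}$ has a formulation of size $O(\Lambda+n)$. This formulation is linear for $p=\infty$. Otherwise its only nonlinear constraints are $n$ three-dimensional power cones, which are second-order cones for $p=2$.*

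**Hardness Results.** The following theorem needs no complexity assumption.

**Theorem 2.2.** *For every integer $r\ge1$ there is $c_r>0$ with the following property. Whenever $1\le k\le m/2$, there is a collection of $m$ groups on $n\le(r+1)m$ indices such that:*

1. *each index lies in at most two groups;*
2. *the intersection graph has a tree decomposition of width at most $r$ that is a chain;*
3. *for every $p\in(1,\infty]$, every formulation of the LG($k$) unit ball has at least $c_r\min\{mk,k^{r+1}\}$ inequalities.*

The bound is $c_rmk$ when $k\ge m^{1/r}$. For $r=1$ and $k=\lfloor m/2\rfloor$, it gives forests that require $\Omega(m^2)$ inequalities.

For LGS-OWL, a lower bound follows from Goemans' observation [12] that a linear formulation of a polytope with $F$ faces has at least $\log_2F$ inequalities. With singleton groups, distinct positive weights and $p=\infty$, the ball (2) is the ordinary OWL ball. It has at least $m!$ facets, so it requires $\Omega(m\log m)$ linear inequalities.

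## 3 A Dynamic Program for Group Coverage

Membership in $D_k$ and $D_h$ depends only on the table

$$T(j)=\max_{|S|=j}\omega(U(S)),\qquad 0\le j\le m.$$

We compute it by a recursion of logarithmic depth.

### 3.1 Incidence Graphs and Balanced Layouts

Indices that lie in exactly the same groups can be replaced by one index carrying their total weight. This adds $O(n)$ to the size of a formulation and does not increase $\tau$. Let $I$ be the resulting index set.

A *layout* is a rooted binary tree whose leaves are the members of $\mathcal G$ and $I$, and whose internal nodes each have two children. For a node $u$, let $V_u$ be the set of leaves below it. It consists of groups $\mathcal G_u$ and indices $I_u$. Put $m_u=|\mathcal G_u|$.

**Lemma 3.1.** *We have $|I|\le(2^\tau+\tau)m$. There is a layout of depth $L=O(\tau+\log m)$ in which, for every node $u$, the incidence edges leaving $V_u$ have a vertex cover of size at most $\kappa=3\tau+3$.*

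### 3.2 A Dynamic Program for Balanced Layouts

**States:** A state of $u$ is a pair $\sigma=(A,B)\in\mathcal A_u\times\mathcal B_u$, where

$$\mathcal A_u=\{U(S)\setminus I_u:S\subseteq\mathcal G_u\},\qquad \mathcal B_u=\{U(S)\cap I_u:S\subseteq\mathcal G\setminus\mathcal G_u\}.$$

Here $A$ records what the inside groups cover outside, and $B$ records what the outside groups cover inside. If $u$ has children $u_1,u_2$, every triple $(A_1,A_2,B)\in\mathcal A_{u_1}\times\mathcal A_{u_2}\times\mathcal B_u$ defines a *transition* $\sigma\to(\sigma_1,\sigma_2)$ by

$$\sigma=((A_1\cup A_2)\setminus I_u,\,B),\quad \sigma_1=(A_1,\,(A_2\cup B)\cap I_{u_1}),\quad \sigma_2=(A_2,\,(A_1\cup B)\cap I_{u_2}).$$

**Tables:** Each state of $u$ has a table $T_\sigma$ on $\{0,\dots,m_u\}$. Let $M=\omega(I)$. At an index leaf, set $T_{(\emptyset,B)}(0)=\omega(B)$. At a group leaf $G$, the states $(\emptyset,\emptyset)$ and $(G,\emptyset)$ have tables $(0,-M)$ and $(-M,0)$ respectively. At an internal node, set

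$$T_\sigma=\max_{\sigma\to(\sigma_1,\sigma_2)}T_{\sigma_1}\,\square\,T_{\sigma_2},\qquad\text{where }(f\,\square\,g)(j)=\max_{a+b=j}\{f(a)+g(b)\}.\tag{3}$$

**Proposition 3.2.** *Each node has at most $2^{2\kappa}$ states and $2^{3\kappa}$ transitions. The root has one state, and for $\omega\ge0$ its table is $T$.*

Coverage tables need not be concave. With unit weights, the groups $\{1,2,3\},\{1,4\},\{2,5\},\{3,6\}$ give $T=(0,3,4,6,6)$. The proof of Proposition 3.4 in [16] treats such tables as concave, so we do not use that proposition.

## 4 Extended Formulations from Balanced Layouts

We introduce a variable table $t_\sigma$ for each state. At the leaves we require $t_\sigma=T_\sigma$, which is linear in $\omega$ and $M$. For every transition we require

$$t_\sigma\ge t_{\sigma_1}\,\square\,t_{\sigma_2}.\tag{4}$$

For LG($k$), we truncate all tables at $k$, write out (4) one inequality at a time, and bound the root table by $1$.

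For LGS-OWL, we bound the root table by $h$. Writing out (4) would now cost order $m^2$, and two lemmas let us avoid this. Let $\widehat f$ denote the least concave majorant of a table $f$, that is, the pointwise minimum of its affine majorants.

**Lemma 4.1.** *The tables $t_\sigma=\widehat T_\sigma$ satisfy the leaf equations and (4). Moreover, $T\le h$ if and only if $\widehat T\le h$.*

We therefore need only a system that implies (4) for all tables and is equivalent to it for concave ones.

**Lemma 4.2.** *Let $f,g,t$ be variable tables on $\{0,\dots,a\}$, $\{0,\dots,b\}$ and $\{0,\dots,a+b\}$. There is a linear system in $f,g,t$ and auxiliary variables, of size $O((a+b+1)\log(a+b+2))$, such that:*

1. *every solution has $t\ge f\,\square\,g$;*
2. *whenever $f,g$ are concave and $t\ge f\,\square\,g$, the system has a solution.*

Using this system at every transition gives the second part of our main theorem.

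**Theorem 4.3.** *Let $p\in(1,\infty]$ and let the incidence graph have treewidth $\tau$ (so $\tau\le tw+1$).*

1. *The LG($k$) unit ball has a formulation of size $2^{O(\tau)}mk+O(n)$.*
2. *If the weights take $d$ distinct values, the LGS-OWL unit ball has a formulation of size*
$$2^{O(\tau)}\,m\cdot\min\{d,\ \log^2(2m)\}+O(n).$$

*The formulations are linear programs for $p=\infty$ and second-order cone programs for $p=2$.*

Scaling gives the sets $\{x:\Omega(x)\le\mu\}$ for either norm $\Omega$. The "spike" weights used in the experiments of [16] have $d=2$, so their formulation has linear size.

For large $k$, the quadratic cost of LG($k$) disappears if a small error is allowed.

**Proposition 4.4.** *Let $\delta=\kappa L=O(\tau(\tau+\log m))$ and suppose $k>\delta$. There is a norm $\Omega'$ whose unit ball has a formulation of size $2^{O(\tau)}m+O(n)$ and which satisfies*

$$\Omega'\le\Omega_{\mathrm{LG}(k)}\le\Big(\frac{k+\delta}{k-\delta}\Big)^{1/q}\Omega'.$$

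For the forests of Theorem 2.2 with $k=\lfloor m/2\rfloor$, the smallest exact formulation thus has size $\Theta(m^2)$, while size $O(m)$ achieves relative error $O((\log m)/m)$.

## 5 Discussion and Extensions

At fixed width $r$ and with $n=O(m)$, the worst-case formulation size of LG($k$) is $\Theta(mk)$ throughout the range $m^{1/r}\le k\le m/2$. In this range the chain bound of [16] is optimal, and their bound for general decompositions has an unnecessary factor $k$. For LGS-OWL, both of their bounds improve to near-linear size.

Three questions remain open. A factor $\log m$ separates our upper bound for LGS-OWL from the lower bound for linear formulations. Theorem 2.2 does not match Theorem 4.3 when $k$ is much smaller than $m^{1/r}$. Finally, our lower bound does not cover general semidefinite formulations.

## A Hardness Results

For $N\ge1$, let $\Delta=\{(a,b,c)\in\mathbb Z_{\ge0}^3:a+b+c=N\}$. Take $J$ blocks of $3(N+1)$ coordinates. For $\ell\in[J]$ and $(a,b,c)\in\Delta$, form the point with unit vectors $(e_a,e_b,e_c)$ in block $\ell$ and zeros elsewhere. Let $Q_{N,J}$ be the convex hull of these points.

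We show that $Q_{N,J}$ requires $\Omega(JN^2)$ inequalities, and then obtain it as an affine image of a face of an LG($k$) ball. The first lemma supplies the valid inequalities.

**Lemma A.1.** *There are a random function $\phi(a,b,c)=f_1(a)+f_2(b)+f_3(c)$ on $\Delta$ and a random set of marked triples such that:*

1. *almost surely, $\phi\ge0$ on $\Delta$ and $\phi>0$ on the marked triples;*
2. *each triple is marked with probability $2^{-12}$;*
3. *for every fixed $W\subseteq\Delta$,*
$$\mathbb E\big[\#\{\text{marked triples in }W\}\cdot\mathbf 1\{\phi>0\text{ on }W\}\big]\le144.$$

*Proof.* **Labels.** Choose $\theta,\alpha,\beta$ independently and uniformly in $\mathbb R/\mathbb Z$, and put $\gamma=-\alpha-\beta-N\theta$. For $0\le a,b,c\le N$, let $X_a,Y_b,Z_c$ be the fractional parts of

$$a\theta+\alpha,\qquad b\theta+\beta,\qquad c\theta+\gamma.$$

These $3(N+1)$ labels are uniform and pairwise independent. For labels from different families, this holds because any two of $\alpha,\beta,\gamma$ are independent and uniform given $\theta$. Within a family, each label is independent of $\theta$, and two labels differ modulo one by a nonzero integer multiple of $\theta$.

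Almost surely all labels lie in $(0,1)$, and then $X_a+Y_b+Z_c\in\{1,2\}$ on $\Delta$. Take an independent copy $X',Y',Z'$ of the whole labelling. Omitting subscripts, define

$$\phi=(X+Y+Z-1)+(X'-1)\mathbf 1\{X>\tfrac78\}+Y'\,\mathbf 1\{Y<\tfrac18\}+Z'\,\mathbf 1\{Z<\tfrac18\}.$$

This has the required additive form. Call a triple a *corner* if $X+Y+Z=1$ and $X>7/8$, or equivalently if $Y+Z<1/8$. There are three cases.

- If $X+Y+Z=2$, then $\phi>0$.
- At a corner all three indicators equal one, so $\phi=X'+Y'+Z'-1\in\{0,1\}$.
- If $X+Y+Z=1$ and $X\le7/8$, then $\phi\ge0$, with equality when $Y,Z\ge1/8$.

Mark a triple if it is a corner, $X'+Y'+Z'=2$, and $X',Y',Z'\le3/4$. Part 1 follows. A triple is a corner with probability $1/128$. The conditions on the primed labels say that $X',Y'\le3/4$ and $X'+Y'\ge5/4$, which has probability $1/32$. This proves part 2.

**A matching.** For part 3, assume $W\ne\emptyset$. Choose a maximal subset $W_0\subseteq W$ in which any two triples differ in all three coordinates, and let $\nu=|W_0|$. A *line* is the set of triples with one prescribed coordinate. By maximality, $3\nu$ lines cover $W$.

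Consider

$$\psi=2-X-Y-Z-\mathbf 1\{Y<\tfrac18\}-\mathbf 1\{Z<\tfrac18\}.$$

At each triple, $\psi$ has mean $1/4$. Also $|\psi|\le1$, since the two indicators cannot both equal one when $X+Y+Z=2$. If $\psi>0$, then $X+Y+Z=1$ and $Y,Z\ge1/8$, so $\phi=0$.

Since $\psi$ is a sum of functions of single labels, its values at distinct triples of $W_0$ are uncorrelated. By Chebyshev's inequality, the event $E=\{\sum_{W_0}\psi\le0\}$ has probability at most $16/\nu$. This event depends only on the unprimed labels, and it occurs whenever $\phi>0$ on $W$.

**The lines.** Condition on the unprimed labels and fix one of the covering lines. Suppose it contains $u\ge1$ corners that belong to $W$. Choose one of its two free coordinates.

Suppose that one of these corners is marked and that $\phi>0$ on $W$. The primed label of the prescribed coordinate is then at most $3/4$. Each of the $u$ corners has primed sum $2$, so its primed label in the chosen free coordinate exceeds $1/4$.

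These are $u$ distinct, pairwise independent labels. The number of them that are at most $1/4$ has mean $u/4$ and variance $3u/16$, so it is zero with probability at most $3/u$. The line therefore contributes at most $u\cdot3/u=3$ to the conditional expectation. A line with $u=0$ contributes nothing. The expectation in part 3 is thus at most $\Pr(E)\cdot3\nu\cdot3\le144$. ∎

**Lemma A.2.** *Suppose a polytope $Q$ with vertex set $V$ has a formulation with $s$ inequalities. There are random sets $W_0,\dots,W_s\subseteq V$ such that, for every affine $\phi$ that is nonnegative on $Q$ and every $v\in V$ with $\phi(v)>0$,*

$$\sum_{j=0}^s\Pr(v\in W_j\text{ and }\phi>0\text{ on }W_j)\ge\tfrac14.$$

*Proof.* We first make the formulation strictly feasible. If $L_j$ maps the entire feasible set into the boundary of $K_j$, its image is convex and hence lies in a proper face. That face is a ray or $\{0\}$, so the constraint can be replaced by equations and at most one scalar inequality. Replace every scalar inequality that is always tight by an equation. The feasible set is unchanged. Each remaining inequality is strictly satisfied at some feasible point, and the average of these points satisfies all of them strictly.

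Let $\pi$ be the affine map onto $Q$. By conic duality under Slater's condition, there are $y_0\ge0$ and $y_j\in K_j^*$, depending on $\phi$, such that every feasible $z$ satisfies

$$\phi(\pi(z))=y_0+\sum_{j\ge1}\langle y_j,L_j(z)\rangle.$$

All terms on the right are nonnegative.

Independently of $\phi$, fix a feasible preimage $z_v$ of each vertex and put $W_0=V$. For $j\ge1$, partition the vertices with $L_j(z_v)\ne0$ according to the ray spanned by $L_j(z_v)$. Include each class in $W_j$ independently with probability $1/2$. For an inequality that was removed, take $W_j=\emptyset$.

Let $\phi(v)>0$. If $y_0>0$, the term $j=0$ in the claimed sum equals one. Otherwise $\langle y_j,L_j(z_v)\rangle>0$ for some $j$. The face $K_j\cap y_j^\perp$ is proper, so this inner product vanishes on at most one class, which is not the class of $v$. With probability at least $1/4$, the set $W_j$ includes $v$ and omits that class. In that case $\phi>0$ on $W_j$. ∎

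**Proposition A.3.** *If $Q_{N,J}$ has a formulation with $s$ inequalities, then $s+1\ge2^{-23}JN^2$.*

*Proof.* Draw $\phi$ and the marks as in Lemma A.1, independently of the sets in Lemma A.2. Let $\phi_\ell$ be the linear function with coefficients $(f_1,f_2,f_3)$ in block $\ell$ and zero elsewhere. It is nonnegative on $Q_{N,J}$. Count the tuples $(j,\ell,v)$ for which $v\in W_j$ is a marked vertex of block $\ell$ and $\phi_\ell>0$ on $W_j$.

By Lemma A.2 and parts 1 and 2 of Lemma A.1, the expected count is at least $2^{-14}J|\Delta|$. On the other hand, $\phi_\ell$ vanishes on the vertices outside block $\ell$. A fixed nonempty $W_j$ can therefore contribute only if it lies in one block, and only for that block. By part 3 of Lemma A.1, the expected count is at most $144(s+1)$. The claim follows from $|\Delta|\ge N^2/2$. ∎

**Proof of Theorem 2.2.** Every formulation of a norm ball has $s\ge1$ inequalities. By decreasing $c_r$ and using singleton groups for small $k$, we may assume $k\ge3(r+2)$. Put

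$$N=\Big\lfloor\frac{k}{3(r+2)}\Big\rfloor,\qquad R=N+2,\qquad J=\min\{R^{r-1},\lfloor m/k\rfloor-1\}.$$

Since $m\ge2k$, we have $\lfloor m/k\rfloor-1\ge m/(3k)$. Hence $J\ge1$ and $JN^2=\Omega_r(\min\{mk,k^{r+1}\})$. Adding equations and taking affine images introduce no inequalities. By Proposition A.3, it suffices to obtain $Q_{N,J}$ from an LG($k$) ball by these operations.

**From the ball to stable sets.** Given a graph $(V,E)$ on $m$ vertices, take $V\cup E$ as the index set. Let the group of a vertex $v$ consist of $v$ and its incident edges. The intersection graph is $(V,E)$, and each index lies in at most two groups. Define positive weights

$$\omega_e=\frac1{km},\qquad\omega_v=\frac{m-\deg v}{km}.$$

Every group has weight $1/k$. If $\|x\|_p\le1$ and $x$ is supported in $U(S)$ with $|S|\le k$, then

$$\sum_i\omega_i^{1/q}x_i\le\omega(U(S))^{1/q}\le1.$$

Equality holds throughout exactly when $S$ is a stable set of size $k$ and $x_i=\omega_i^{1/p}$ on $U(S)$. Pass to this face, keep the coordinates in $V$, and rescale them. The result is the convex hull $\Pi$ of the indicator vectors of stable sets of size $k$.

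**Counters.** A *counter* has vertices $u_i,u_i',v_i$ for $i\in[N]$. Its edges are the *designated edges* $u_iv_i$ and $u_i'v_i$, together with $v_iu_{i+1}$ for $i<N$. It is a caterpillar, so it has a chain decomposition of width one. Its stable sets that meet all designated edges are exactly

$$\{u_i,u_i':i\le a\}\cup\{v_i:i>a\},\qquad 0\le a\le N.$$

Such a set has size $N+a$, and we call $a$ its *value*. A *gadget* consists of three disjoint counters.

**The graph.** In the complete $R$-ary tree of depth $r-1$, declare $J$ leaves *active*. Keep the root and all children of proper ancestors of active leaves. Every internal node of the resulting tree has $R$ children. Call its nonroot nodes *hubs*. For a node $\ell$, let $P_\ell$ be the set of hubs on the path from the root to $\ell$, inclusive.

The graph consists of the hubs and one gadget for each active leaf. Make every $P_\ell$ a clique, and join the gadget at $\ell$ completely to $P_\ell$. For $r=1$, this is just one gadget. The number of vertices so far is at most

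$$J\big((r-1)R+9N\big)\le3N(r+2)J\le m-k.$$

Let $k_0=(N+1)(r-1)+4N$, so that $k_0\le k$. Add $k-k_0$ isolated vertices called *required*. Then add isolated vertices called *forbidden* until there are $m$ vertices.

To decompose this graph, visit the leaves from left to right. At an inactive leaf $\ell$, use the bag $P_\ell$. At an active leaf, add $P_\ell$ to each bag of a width-one chain decomposition of its gadget. Append singleton bags for the isolated vertices. This is a chain decomposition of width at most $r$. In particular $|E|\le rm$, so $n\le(r+1)m$.

**The face.** Restrict $\Pi$ to the stable sets $S$ that:

- contain all required vertices and no forbidden ones;
- meet $P_\ell$ for every inactive leaf $\ell$;
- meet $P_\ell\cup e$ for every active leaf $\ell$ and every designated edge $e$ of its gadget.

Each condition makes a coordinate bound or a clique inequality tight, so together they define a face.

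Call a tree node $\ell$ *open* if $S\cap P_\ell=\emptyset$. Suppose there are $\iota$ open internal nodes and $o$ open leaves. The hubs in $S$ are exactly the non-open children of open nodes, and they number $R\iota-(\iota+o-1)$. Gadgets at non-open leaves miss $S$. Each open leaf $\ell$ is active, and its three counters have values $a_\ell,b_\ell,c_\ell$. Counting the vertices of $S$ other than the required ones gives

$$k_0=(N+1)\iota+1+(3N-1)o+\sum_{\ell\text{ open leaf}}(a_\ell+b_\ell+c_\ell).\tag{5}$$

If $o\ge1$, then $\iota\ge r-1$. For $o\ge2$, the right side of (5) would be at least $(N+1)(r-1)+6N-1>k_0$. Thus $o\le1$. Since $o=\sum_{\ell\text{ active}}(1-|S\cap P_\ell|)$ is affine in the indicator vector of $S$, the equation $o=1$ defines a further face.

On that face, (5) reads $(N+1)(\iota-r+1)+a_\ell+b_\ell+c_\ell=N$. This forces $\iota=r-1$ and $(a_\ell,b_\ell,c_\ell)\in\Delta$. Conversely, every active leaf $\ell$ and every triple in $\Delta$ occur. To obtain them, take the required vertices, the siblings of the hubs in $P_\ell$, and the three counter sets with those values.

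Finally, for each counter at an active leaf $\ell$, put

$$\xi_0=1-|S\cap P_\ell|,\qquad \xi_i=\mathbf 1\{u_i\in S\}\ \ (i\in[N]),\qquad\xi_{N+1}=0.$$

The vector $(\xi_i-\xi_{i+1})_{i=0}^N$ is affine in the indicator vector of $S$. It equals $e_a$ if $\ell$ is open and the counter has value $a$, and it is zero if $\ell$ is not open. These coordinates map the face onto $Q_{N,J}$. ∎

## B Dynamic Programming Proofs

**Proof of Lemma 3.1.** Build a graph $H$ on $\mathcal G$ by processing the indices in $I$ in turn. If an index lies in two groups that are not yet adjacent, use it to add one edge between them. Then $H$ is a minor of the incidence graph, so it is $\tau$-degenerate. It therefore has at most $\tau m$ edges and at most $2^\tau m$ nonempty cliques. The groups containing an unused index form a clique, and distinct indices of $I$ give distinct cliques. This bounds $|I|$.

By [6], a graph with $v$ vertices and treewidth $\tau$ has a rooted binary tree decomposition of width at most $3\tau+2$ and depth $O(\log v)$. Apply this to the incidence graph, and assign each vertex to one bag containing it. At each bag, attach its assigned vertices as the leaves of an additional balanced binary subtree. Split nodes with three children into two binary nodes, delete branches with no assigned vertex, and suppress nodes with one child. The result is a layout of depth $O(\tau+\log m)$.

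Each layout node $u$ comes from a bag $X$. The set $V_u$ consists of some vertices assigned to $X$, together with all vertices assigned within some of the child subtrees of $X$. Consider an edge with neither endpoint in $X$. All bags containing either endpoint lie in one component of the decomposition tree with the node $X$ removed. Its endpoints are therefore both inside or both outside $V_u$. So $X$ is the required vertex cover. ∎

**Proof of Proposition 3.2.** Let $X$ be the vertex cover for $u$. For $S\subseteq\mathcal G_u$,

$$U(S)\setminus I_u=\big(U(S\cap X)\cup(U(S)\cap X)\big)\setminus I_u.$$

This set is determined by a subset of $X$, so $|\mathcal A_u|\le2^\kappa$. Symmetrically, $|\mathcal B_u|\le2^\kappa$. The bounds on states and transitions follow. The only root state is $(\emptyset,\emptyset)$.

Say that $S\subseteq\mathcal G_u$ *fits* $\sigma=(A,B)$ if $U(S)\setminus I_u=A$, and put $\operatorname{val}_\sigma(S)=\omega((U(S)\cup B)\cap I_u)$. Consider a transition, sets $S_1,S_2$ fitting $\sigma_1,\sigma_2$, and $S=S_1\cup S_2$. Then $S$ fits $\sigma$. Moreover $U(S_2)\cap I_{u_1}=A_2\cap I_{u_1}$, and symmetrically, so

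$$\operatorname{val}_\sigma(S)=\operatorname{val}_{\sigma_1}(S_1)+\operatorname{val}_{\sigma_2}(S_2).$$

Every $S$ fitting $\sigma$ arises in this way, with $S_i=S\cap\mathcal G_{u_i}$ and $A_i=U(S_i)\setminus I_{u_i}$. Since $\operatorname{val}_\sigma\le\omega(I_u)$, induction from the leaves gives two facts:

- $T_\sigma(|S|)\ge\operatorname{val}_\sigma(S)$ whenever $S$ fits $\sigma$.
- For each $j$, either $T_\sigma(j)=\operatorname{val}_\sigma(S)$ for a fitting $S$ of size $j$, or $T_\sigma(j)\le\omega(I_u)-M$.

At the root, every $S$ fits and has value $\omega(U(S))\ge0$, while $\omega(I)-M=0$. The root table is therefore $T$. ∎

## C Extended Formulation Proofs

**Proof of Lemma 2.1.** Write $D=\{\omega\ge0:C_1\omega+C_2z\le c\text{ for some }z\}$, and let

$$P=\{\eta\ge0:\langle\eta,\omega\rangle\le1\text{ for all }\omega\in D\}.$$

This set is compact, because $D$ contains a positive vector. By linear programming duality, $\eta\in P$ if and only if some $y\ge0$ satisfies

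$$0\le\eta\le C_1^\top y,\qquad C_2^\top y=0,\qquad c^\top y\le1.$$

Since $D$ is down-closed, antiblocking duality [11] gives $D=\{\omega\ge0:\langle\eta,\omega\rangle\le1\text{ for all }\eta\in P\}$. Thus $\gamma_D(\omega)=\max_{\eta\in P}\langle\eta,\omega\rangle$ for $\omega\ge0$. Now impose

$$\eta\in P,\qquad\rho\ge0,\qquad\sum_i\rho_i\le1,\qquad|x_i|\le\eta_i^{1/q}\rho_i^{1/p}\quad(i\in[n]).$$

For $p=\infty$, omit $\rho$ and use $|x_i|\le\eta_i$. The projection onto $x$ is compact and convex. By Hölder's inequality and its equality case, its support function is

$$\max_{\eta,\rho}\sum_i|s_i|\eta_i^{1/q}\rho_i^{1/p}=\max_{\eta\in P}\langle\eta,|s|^q\rangle^{1/q}=\gamma_D(|s|^q)^{1/q}.\qquad∎$$

**Proof of Lemma 4.1.** Leaf tables have at most two entries, so they equal their concave majorants. Fix a transition and an affine majorant $\alpha+\lambda j$ of $T_\sigma$. Put $\alpha_i=\max_j\{T_{\sigma_i}(j)-\lambda j\}$. By (3), $\alpha_1+\alpha_2\le\alpha$. Since $\widehat T_{\sigma_i}(j)\le\alpha_i+\lambda j$, we obtain

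$$\widehat T_{\sigma_1}(a)+\widehat T_{\sigma_2}(b)\le\alpha+\lambda(a+b).$$

Minimizing over the affine majorants proves (4). The last assertion holds because $h$, with $h(0)=0$, is concave. ∎

**Proof of Lemma 4.2.** Batcher's network [5] merges two nonincreasing lists of lengths $a$ and $b$ using $O((a+b)\log(a+b+2))$ comparators. Feed it the lists of slopes $f(i)-f(i-1)$ and $g(i)-g(i-1)$. Following [12], replace each comparator, with inputs $x,y$, upper output $x'$ and lower output $y'$, by

$$x'+y'=x+y,\qquad x'\ge x,\qquad x'\ge y.$$

If the final outputs are $z_1,\dots,z_{a+b}$, require

$$t(j)\ge f(0)+g(0)+z_1+\dots+z_j\qquad(0\le j\le a+b).$$

With one variable for each partial sum, the system has the stated size.

For part 1, fix $i\le a$ and $i'\le b$. Put tokens on the first $i$ inputs of the first list and the first $i'$ inputs of the second. Pass the tokens through the network, sending a lone token at a comparator to the upper output. The sum of the variables carrying tokens never decreases. The tokens move as the ones in two nonincreasing $0/1$ lists would, so they finish on the first $i+i'$ outputs. Hence

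$$f(i)-f(0)+g(i')-g(0)\le z_1+\dots+z_{i+i'},$$

and $t(i+i')\ge f(i)+g(i')$.

For part 2, both slope lists are nonincreasing. Let every comparator output the true maximum and minimum. Then $z_1+\dots+z_j$ is the sum of the $j$ largest slopes, which can be taken to be a prefix of each list. So $f(0)+g(0)+z_1+\dots+z_j=f(i)+g(j-i)\le t(j)$ for some $i$. ∎

**Proof of Theorem 4.3.** By Lemma 2.1, it suffices to give linear formulations of $D_k$ and $D_h$. The constraints $\omega\ge0$, the merging of indices and the equation for $M$ have total size $O(n)$. The layout has $2^{O(\tau)}m$ nodes, each with $2^{O(\tau)}$ states and transitions. By induction, the leaf equations and (4) imply $t_\sigma\ge T_\sigma$.

*Part 1.* Keep only the entries $j\le k_u:=\min\{k,m_u\}$. Impose $t_\sigma(a+b)\ge t_{\sigma_1}(a)+t_{\sigma_2}(b)$ for $a+b\le k$, and bound the root entries by $1$. Feasibility implies $T(j)\le1$ for $j\le k$, which means $\omega\in D_k$. Conversely, if $\omega\in D_k$, the truncated tables $T_\sigma$ are feasible.

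The transitions have total size $2^{O(\tau)}\sum_u(k_{u_1}+1)(k_{u_2}+1)$, so it suffices to show that $\sum_uk_{u_1}k_{u_2}\le2mk$. Number the groups from left to right. The product at $u$ counts the pairs formed from the last $k_{u_1}$ groups below the left child and the first $k_{u_2}$ groups below the right child. The two positions in such a pair differ by less than $2k$, and a pair is counted only at its lowest common ancestor. There are at most $2mk$ such pairs.

*Part 2, the bound $m\log^2(2m)$.* Use Lemma 4.2 at every transition, and bound the root table by $h$. Feasibility implies (4), hence $T\le h$, which means $\omega\in D_h$. Conversely, let $\omega\in D_h$. By Lemma 4.1, the concave tables $\widehat T_\sigma$ satisfy the leaf equations, (4) and the root bound. By Lemma 4.2, they extend to a feasible solution.

Each group lies below at most $L+1$ nodes, so $\sum_um_u\le m(L+1)$. The transitions therefore have total size

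$$2^{O(\tau)}\sum_u(m_u+1)\log(m_u+2)\le2^{O(\tau)}m\log^2(2m).$$

*Part 2, the bound $md$.* For a slope $\lambda$, put $\Phi_\sigma=\max_j\{T_\sigma(j)-\lambda j\}$. By (3), $\Phi_\sigma$ is the maximum of $\Phi_{\sigma_1}+\Phi_{\sigma_2}$ over the transitions from $\sigma$. Consequently, $T(j)\le\alpha+\lambda j$ holds for all $j$ if and only if there are scalars $z_\sigma$ with

$$z_\sigma\ge T_\sigma(j)-\lambda j\ \text{ at leaves, for all }j,\qquad z_\sigma\ge z_{\sigma_1}+z_{\sigma_2}\ \text{ for all transitions},\qquad z_{\rm root}\le\alpha.\tag{6}$$

This system is linear in $(\omega,\alpha,\lambda,z)$ and has size $2^{O(\tau)}m$. Since $h$ is the minimum of $d$ affine functions, $d$ copies of (6) describe $D_h$. ∎

**Proof of Proposition 4.4.** Let $D'$ be the set of $\omega\ge0$ for which some $\lambda\ge0$ satisfies $T(j)\le1+\lambda(j-k)$ for all $j$. It is a down-closed polytope contained in $D_k$. By (6), it has a linear formulation of size $2^{O(\tau)}m+O(n)$. By Lemma 2.1, it suffices to prove that $\frac{k-\delta}{k+\delta}D_k\subseteq D'$.

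Take a nonzero $\omega\in D_k$ and put $v=\widehat T(k)>0$. Extend a maximal linear piece of $\widehat T$ containing $k$ to the line $v+\lambda(j-k)$. This line majorizes $T$. Since $T$ is nondecreasing and $T(0)=0$, we have $0\le\lambda\le v/k$. Thus $\omega/v\in D'$, and it remains to show that $v\le(k+\delta)/(k-\delta)$.

The endpoints of the piece give sets $S_1,S_2$ with $|S_1|\le k\le|S_2|$ and $\omega(U(S_i))=v+\lambda(|S_i|-k)$. For a prefix $P$ of the left-to-right order of the leaves, define

$$H=(S_2\cap P)\cup(S_1\setminus P),\qquad H'=(S_1\cap P)\cup(S_2\setminus P).$$

As $P$ grows, $|H|$ moves from $|S_1|$ to $|S_2|$ in steps of at most one. Choose $P$ so that $|H|=k$.

The prefix is a union of at most $L$ sets $V_u$, so the edges leaving it have a vertex cover of size at most $\delta$. Form $Z\subseteq\mathcal G$ from the groups in this cover and one group containing each index in it. Then $|Z|\le\delta$, and $U(Z)$ contains every index incident to an edge leaving $P$. Therefore

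$$U(H\cup Z)\supseteq(U(S_2)\cap P)\cup(U(S_1)\setminus P),$$

and the same holds for $H'$ with $S_1$ and $S_2$ exchanged. Since $|S_1|+|S_2|=k+|H'|$, adding the weights gives

$$\omega(U(H\cup Z))+\omega(U(H'\cup Z))\ge2v+\lambda(|H'|-k).$$

The second term on the left is at most $v+\lambda(|H'|+\delta-k)$. Hence $\omega(U(H\cup Z))\ge v-\lambda\delta\ge v(k-\delta)/k$.

Finally, assign each index of $U(H\cup Z)$ to one group of $H\cup Z$ containing it. The $k$ heaviest of these at most $k+\delta$ shares have total weight at most $1$, because $\omega\in D_k$. So $\omega(U(H\cup Z))\le(k+\delta)/k$, and the bound on $v$ follows. ∎
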